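# Linear Convergence Can Fail for Random Coordinate Descent: The Exponent $1-1/e$ under $(L_0,L_1)$-Coordinate-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex $(L_0,L_1)$-smooth functions, gradient descent converges linearly while the gradient is large, at a rate set by the initial distance $R$ to a solution. The same behavior has been stated for random coordinate descent (RCD) with step size $(L_0+L_1|\nabla_i f|)^{-1}$. We show that this statement fails, and we find the correct rate. Under the condition $\partial_{ii}f\le L_0+L_1|\nabla_i f|$, the worst-case error in the first phase decays as $N^{-(1-1/e)}$. A $1/N$ phase follows, with a constant that can be exponential in $L_1R$. Our upper and lower bounds hold with constant probability and match up to an arbitrarily small loss in the exponents. They apply when the normalized initial gap lies between a constant and $e^{cL_1R}$, and the dimension may be as large as this gap. We also prove a polynomial lower bound, in logarithmic dimension, for a wide class of step rules without warm-up. Finally, a geometric warm-up that uses bounds on $R$ and on the initial gap restores the linear phase.

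## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and its curvature may grow with its slope. The usual model of such growth is $(L_0,L_1)$-smoothness, $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ (Zhang et al., 2020). Lobanov et al. (2024) and Vankov et al. (2024) proved that gradient descent (GD) with a clipped step reaches accuracy $\varepsilon$ in
$$\mathcal O\Big(\frac{L_0R^2}{\varepsilon}+L_1R\log\frac{\Delta}{\varepsilon}\Big)\tag{1}$$
iterations. Here $R$ is the initial distance to a solution and $\Delta$ is the initial gap. The second term describes a phase of linear convergence without strong convexity.

Lobanov et al. (2024, Theorem 4.1) also state that RCD, clipped coordinate by coordinate, needs at most $d$ times as many iterations. Their proof uses $\|x^k-x^*\|\le R$, a property of GD that RCD does not have. The step becomes valid if $R$ is replaced by the radius of the initial level set, and nothing below contradicts that version. However, this radius is not controlled by $L_0,L_1,R,\Delta$. For $L_1=0$ it can be avoided by a better proof (Nesterov, 2012; Lu and Xiao, 2015), so one might expect the same for $L_1>0$. We show that no better proof exists.

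Our contributions are the following.

- We construct convex functions on which RCD has no linear phase, although GD has one (Theorem 3.1).
- We prove an upper bound with the same exponents, assuming $L_1R\ge1+\ln d$ (Theorem 3.2). For step size $\gamma/(L_0+L_1|\nabla_if|)$ with $\gamma\in(0,1]$, the exponent of the first phase is $(1-e^{-\gamma})/\gamma$.
- We show that changing the clipping function does not help. A polynomial lower bound holds whenever the step length is a continuous nondecreasing function of $|\nabla_if|$ that does not grow with the number of updates of coordinate $i$ (Theorem 4.1).
- We show that warm-up, with known $R$ and $\Delta$, gives $d$ times (1) with constant probability (Theorem 4.3).

**Table 1.** Number of passes needed for accuracy $\varepsilon$. A pass is one full gradient or $d$ coordinate steps. Notation: $r=L_1R$, $G=L_1\Delta/(L_0R)$. Parameter ranges are given in the theorems.

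| Method | Reference | Passes | Linear phase? |
|---|---|---|---|
| GD | Lobanov et al.; Vankov et al. | at most (1) | yes |
| RCD, $\gamma=1$ | Theorems 3.1, 3.2 | $r\min\{(\Delta/\varepsilon)^{\frac e{e-1}},\,G^{\frac1{2e-1}}\Delta/\varepsilon\}$, sharp exponents | no |
| Rules without warm-up | Theorem 4.1 | $\Omega((\Delta/\varepsilon)^{1/4})$ | no |
| RCD with warm-up | Theorem 4.3 | at most (1) | yes |

### 1.1 Notations and main assumptions

**Notations.** The norm is Euclidean, $\mathbf e_i$ is the $i$-th unit vector, and $\nabla_if$ is the $i$-th partial derivative. We write $F_k=f(x^k)-f^*$ and $N_\varepsilon=\min\{k:F_k\le\varepsilon\}$. The parameters $L_0,L_1,R,\Delta$ are positive, and
$$r=L_1R,\qquad G=\frac{L_1\Delta}{L_0R}.$$
Thus $G$ compares the initial slope $\Delta/R$ with the clipping level $L_0/L_1$. The letter $C$ denotes absolute constants.

**Assumption 1.1.** The function $f$ is convex and differentiable. It has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and $F_0\le\Delta$.

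**Assumption 1.2** ($(L_0,L_1)$-coordinate-smoothness). For all $x$ and $i$, the function $g(u)=\nabla_if(x+u\mathbf e_i)$ is locally Lipschitz, and $|g'|\le L_0+L_1|g|$ almost everywhere.

Lobanov et al. (2024), following Crawshaw et al. (2022), use the finite-difference form
$$|g(u)-g(0)|\le(L_0+L_1|g(0)|)\,|u|\qquad\text{for }|u|\le1/L_1.\tag{2}$$
Condition (2) implies Assumption 1.2 with the same constants. Conversely, Assumption 1.2 and Grönwall's inequality give $|g(u)-g(0)|\le(L_0+L_1|g(0)|)(e^{L_1|u|}-1)/L_1$. Hence (2) holds with constants $(L_0/\ln2,\ L_1/\ln2)$.

We call $f$ *$(L_0,L_1)$-smooth* if $\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|$ whenever $\|y-x\|\le1/L_1$. Bound (1) holds for this class.

### 1.2 Paper structure

Section 2 reviews earlier work. Section 3 determines the rate of RCD, and Section 4 treats other step rules. Sections 5 and 6 contain the discussion and the conclusion. All proofs are in the Appendix.

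## 2 Related Works

**Full-gradient methods.** Bound (1) refines the bound $\mathcal O(L_0R^2/\varepsilon+L_1^2R^2)$ of Gorbunov et al. (2024). Rudomanov et al. (2026) prove lower bounds for arbitrary first-order methods. Warm-up under generalized smoothness is studied by Liu et al. (2025) and Alimisis et al. (2025).

**Coordinate descent type methods.** For $L_1=0$, RCD satisfies $\mathbb EF_N\le\frac d{d+N}(\frac12L_0R^2+F_0)$ (Nesterov, 2012; Lu and Xiao, 2015). Our potentials extend theirs, which add the gap to the squared distance. Under generalized smoothness, accelerated coordinate methods are given by Lobanov (2026), who uses a projection onto a ball of known radius, and by Podlipnova et al. (2026). Lobanov (2026) also proves a lower bound for uniformly sampled methods on the larger $(H_0,H_1)$-smooth class, at a constant ratio $\Delta/\varepsilon$. That bound does not rule out a linear phase, and the same paper lists $d$ times (1) as the known rate of RCD. Our lower bounds concern specific update rules, so they are consistent with these faster methods.

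**Sign-like steps and hard instances.** Sign steps can fail on nonsmooth convex problems (Karimireddy et al., 2019). Richtárik and Qian (2026) show that one such step can increase the distance to the solution of a smooth problem. They also weight the gap by the total distance traveled, an idea that appears in our upper bound. Smoothing a maximum of linear functions by infimal convolution is standard (Guzmán and Nemirovski, 2015). Vankov et al. (2024) note that the kernel $e^{u}-1-u$ produces $(L_0,L_1)$-smooth functions. We use its separable version, as in the anisotropic smoothness of Laude and Patrinos (2022).

## 3 Random Coordinate Descent

We consider the following method. The choice $\gamma=1$ is that of Lobanov et al. (2024).

> **Algorithm 1 (RCD).** **Input:** $x^0\in\mathbb R^d$, $\gamma\in(0,1]$. For $k=0,1,\dots$:
> 1. draw $i_k$ uniformly from $\{1,\dots,d\}$, independently of the past;
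> 2. set $x^{k+1}=x^k-\dfrac{\gamma\,\nabla_{i_k}f(x^k)}{L_0+L_1|\nabla_{i_k}f(x^k)|}\,\mathbf e_{i_k}$.

Define
$$\alpha=\frac{1-e^{-\gamma}}{\gamma},\qquad T_a=r\cdot\min\Big\{\Big(\frac\Delta\varepsilon\Big)^{1/a},\ G^{\frac{1-a}{1+a}}\,\frac\Delta\varepsilon\Big\}.$$

### 3.1 Lower bound

**Theorem 3.1.** *For every $\gamma\in(0,1]$ and $a\in(\alpha,1)$ there is $c=c(\gamma,a)>0$ with the following property. Let $1/c\le G\le e^{cr}$ and $0<\varepsilon\le\Delta/10$. Then there are a dimension $d\le G$, a function $f$ and a point $x^0$ satisfying Assumptions 1.1 and 1.2, such that Algorithm 1 has*
$$\boxed{N_\varepsilon\ge c\,d\,T_a}$$
*with probability at least $3/4$. The function has a unique minimizer and is $(2L_0,2L_1)$-smooth.*

By the last sentence, GD obeys (1) on the same function.

The exponent is a ratio of two speeds, which we describe informally in units of $1/L_1$ per pass. A coordinate with $|\nabla_if|\gg L_0/L_1$ moves at speed about $\gamma$, even if it hardly affects $f$. A weak linear term can therefore push a whole block of coordinates away from the solution at that speed.

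Later the objective is governed by a soft maximum over this block, which is dominated by the coordinates that happen to be sampled rarely. A Poisson variable $n$ with mean $t$ has $\mathbb Ee^{-\gamma n}=e^{-(1-e^{-\gamma})t}$, so the soft maximum returns only at speed $1-e^{-\gamma}$. Meanwhile the next block is pushed further out. The proof is in Appendix B.1.

### 3.2 Matching upper bound

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold, with $r\ge1+\ln d$, $G\ge1$ and $0<\varepsilon\le\Delta$. Then Algorithm 1 has*
$$\boxed{N_\varepsilon\le C\,d\,T_\alpha/\gamma}$$
*with probability at least $3/4$.*

Level sets may be unbounded here. The conditions on $r$ and $G$ can always be met by enlarging $R$ and $\Delta$, and the instances of Theorem 3.1 satisfy them. For $G=1$ we recover the classical order $dL_0R^2/\varepsilon$. The proof is in Appendix B.2.

**Remark 3.3 (The two phases).** For $\gamma=1$, the term $L_1R\log(\Delta/\varepsilon)$ of (1) is replaced by $L_1R(\Delta/\varepsilon)^{e/(e-1)}$. For small $\varepsilon$, the number of passes is $G^{2e/(2e-1)}L_0R^2/\varepsilon$. So the first term of (1) also fails, by a factor that can be exponential in $L_1R$.

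**Remark 3.4 (Condition (2)).** Apply Theorem 3.1 with constants $(L_0\ln2,L_1\ln2)$ and $\gamma=\ln2$. The function then satisfies (2), and the step size is exactly $(L_0+L_1|\nabla_if|)^{-1}$. In the literal setting of Lobanov et al. (2024), the exponent of the first phase therefore lies between $1-1/e\approx0.632$ and $1/(2\ln2)\approx0.721$.

## 4 Extension to Other Step Rules

### 4.1 Rules without warm-up

A *rule without warm-up* is a sequence $\psi_1\ge\psi_2\ge\dots\ge0$ of continuous nondecreasing functions on $[0,\infty)$. Coordinates are drawn as in Algorithm 1. When coordinate $i$ is drawn for the $n$-th time, the update is
$$x_i\leftarrow x_i-\psi_n(|\nabla_if(x)|)\operatorname{sign}\nabla_if(x).$$
This includes Algorithm 1, constant step sizes, clipping at any threshold, sign steps and logarithmic steps. The rule may be tuned to every parameter in the next theorem.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\ln(1+G)\le cr$, $t\ge1$ and $d\ge1+3\ln t$. For every rule without warm-up there are $f$ and $x^0$ in dimension $d$, satisfying Assumptions 1.1 and 1.2, such that*
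$$\boxed{\min_{k\le dt}F_k\ge c\,\Delta\,t^{-4}}$$
*with probability at least $3/4$. The function has a unique minimizer and is $(2L_0,2L_1)$-smooth.*

The proof is in Appendix C.1.

**Remark 4.2 (Exponential separation).** Let $r$ be large, $\ln(1+G)=cr$ and $\varepsilon=\Delta/G$. Every rule without warm-up needs $e^{\Omega(r)}$ iterations on some instance of dimension $\mathcal O(r)$. By (1), GD solves that instance with $\mathcal O(r^2)$ gradients.

### 4.2 RCD with warm-up

**Theorem 4.3.** *Let Assumptions 1.1 and 1.2 hold, with $r\ge1$ and $0<\varepsilon\le\Delta$. Run RCD with step size*
$$\eta_k=\frac1{L_0\Lambda_k+L_1|\nabla_{i_k}f(x^k)|},\qquad\Lambda_k=1+G\Big(1+\frac1{240dr}\Big)^{-k}.$$
*Then, with probability at least $3/4$,*
$$\boxed{N_\varepsilon\le Cd\Big(\frac{L_0R^2}\varepsilon+L_1R\ln\frac{2\Delta}\varepsilon\Big).}$$

The schedule raises the clipping level by $\Delta/R$ at the start and lets this increase decay geometrically. Coordinates with comparatively small derivatives then stop moving at full speed. The proof is in Appendix C.2.

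## 5 Discussion and Future Work

Three questions remain open. First, the sharp lower bound uses a dimension polynomial in $G$, and we do not know the exact rate in small dimension. Second, we do not claim that the exponent $4$ in Theorem 4.1 is optimal. That theorem indexes schedules by each coordinate's own counter, and it does not cover decreasing schedules indexed by $k$. Third, Remark 3.4 leaves a gap between $0.632$ and $0.721$ under condition (2).

## 6 Conclusion

When guarantees are measured by the initial distance and gap, the linear phase of GD does not pass to coordinate-wise clipped RCD. Under Assumption 1.2, and in the parameter range of Theorem 3.1, it is replaced by a polynomial phase with exponent $(1-e^{-\gamma})/\gamma$. Other rules without warm-up also have at best polynomial rates, while a tuned warm-up recovers linear convergence.

## A Auxiliary Results

**Normalization.** Replace $f$ by $x\mapsto\frac{L_1^2}{L_0}(f(x^*+x/L_1)-f^*)$. This preserves the form of all our methods, as well as $r$, $G$ and $\Delta/\varepsilon$. So we assume
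$$L_0=L_1=1,\qquad x^*=0,\qquad f^*=0,\qquad R=r,\qquad\Delta=Gr.$$
Put
$$\theta=1-e^{-\gamma}=\alpha\gamma,\qquad\varphi(u)=e^{|u|}-1-|u|,\qquad\omega(g)=\operatorname{sign}(g)\ln(1+|g|).$$
Then $\omega$ is the inverse of $\varphi'$. Assumption 1.2 says that $u\mapsto\omega(\nabla_if(x+u\mathbf e_i))$ is $1$-Lipschitz.

**Clocks.** In the lower bounds, each coordinate has an independent Poisson clock of rate one and is updated when its clock rings. The successive coordinates are then independent and uniform, as required.

### A.1 Smoothing

Call $h:\mathbb R^n\to[0,\infty)$ *admissible* if it is convex and vanishes exactly at $0$. Define
$$f_h(x)=\min_y\Big\{h(y)+\sum_i\varphi(x_i-y_i)\Big\}.$$
The minimizer $y(x)$ exists and is unique. Write $\ell_h(x)=h(y(x))$, so that $0\le\ell_h\le f_h\le h$. The function $f_h$ is convex and vanishes only at $0$.

**Lemma A.1.** *The function $f_h$ is differentiable, and $(y,g)=(y(x),\nabla f_h(x))$ is the unique solution of*
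$$g\in\partial h(y),\qquad x_i-y_i=\omega(g_i)\quad\text{for all }i.\tag{3}$$
*Moreover, $f_h$ satisfies Assumption 1.2 and is $(2,2)$-smooth.*

*Proof.* System (3) is the optimality condition for $y$. The differentiable function $x'\mapsto h(y)+\sum_i\varphi(x_i'-y_i)$ lies above the convex function $f_h$ and touches it at $x$. Hence $f_h$ is differentiable at $x$, with gradient $g$.

For two points $x,x'$, monotonicity of $\partial h$ gives
$$\sum_i(g_i'-g_i)(\omega(g_i')-\omega(g_i))\le\langle g'-g,x'-x\rangle.$$
Each summand is nonnegative. Taking $x'=x+u\mathbf e_i$ gives $|\omega(g_i')-\omega(g_i)|\le|u|$, which is Assumption 1.2.

The left side is also at least $\|g'-g\|^2/(1+\|g\|+\|g'-g\|)$. For $\|x'-x\|\le1/2$, this yields $\|g'-g\|\le2(1+\|g\|)\|x'-x\|$. ∎

The next lemma adds a coordinate that drifts outward without disturbing the others.

**Lemma A.2.** *Let $h$ be admissible, let $0<q\le p$, and put $\tilde h(y,s)=\max\{h(y)-ps,\ qs\}$. Then $\tilde h$ is admissible and $\tilde h(y,0)=h(y)$. Furthermore:*

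1. *If $2p(v+\ln(1+p))\le\ell_h(x)$, then $\nabla f_{\tilde h}(x,v)=(\nabla f_h(x),-p)$ and $\ell_{\tilde h}(x,v)\ge\ell_h(x)/2$.*
2. *At every point, $\partial_vf_{\tilde h}(x,v)\le q$ and $\ell_{\tilde h}(x,v)\ge q(v-\ln(1+q))$.*

*Proof.* The second piece is positive for $s>0$, and the first is positive for $s<0$. This gives admissibility.

For part 1, put $s=v+\ln(1+p)$. Then $(p+q)s\le\ell_h(x)$, so the first piece is active at $(y(x),s)$. This point and the vector $(\nabla f_h(x),-p)$ solve (3) for $\tilde h$. Hence $\ell_{\tilde h}=\ell_h-ps\ge\ell_h/2$.

For part 2, the last entry of every subgradient of $\tilde h$ is at most $q$. By (3), the minimizer has $s\ge v-\ln(1+q)$, and $\tilde h\ge qs$. ∎

### A.2 One step of RCD

Let $f$ satisfy Assumptions 1.1 and 1.2. At a point $x$, write
$$g_i=\nabla_if(x),\qquad s_i=\frac{\gamma g_i}{1+|g_i|},\qquad\delta_i=f(x)-f(x-s_i\mathbf e_i).$$
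Let $x^+=x-s_i\mathbf e_i$ with $i$ uniform.

**Lemma A.3.** *We have $\delta_i\ge g_is_i/2\ge s_i^2/2$ and $\delta_i+|s_i|\ge\theta|g_i|$. In particular, $F_k$ is nonincreasing.*

*Proof.* Drop the index and assume $g\ge0$, by symmetry. Since $s\le\ln(1+g)$, Assumption 1.2 gives $\nabla_if(x-u\mathbf e_i)\ge(1+g)e^{-u}-1$ for $0\le u\le s$. Integrating,
$$\delta\ge(1+g)(1-e^{-s})-s.$$
The inequality $1-e^{-s}\ge s-s^2/2$ gives $\delta\ge(1-\gamma/2)gs$, and $s\le g$. By concavity, $1-e^{-s}\ge\theta s/\gamma$, which gives the second claim. ∎

**Lemma A.4.** *Let $P(x)=\sqrt{1+\|x\|^2}$ and $Q=P+3f$. Then*
$$\mathbb EQ(x^+)\le Q(x)-\frac{\gamma f(x)}{dP(x)}.\tag{4}$$
*Consequently, from any starting point,*
$$\mathbb EF_N\le\frac{Cd\,(1+\|x^0\|^2+F_0^2)}{\gamma N}.\tag{5}$$

*Proof.* We have $s_i=\gamma g_i-|g_i|s_i$. Concavity of the square root and Lemma A.3 give
$$P(x^+)-P(x)\le\frac{-x_is_i+s_i^2/2}{P(x)}\le\frac{-\gamma g_ix_i+(2|x_i|+1)\delta_i}{P(x)}\le-\frac{\gamma g_ix_i}{P(x)}+3\delta_i.$$
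Average over $i$ and use $\langle g,x\rangle\ge f(x)$ to obtain (4).

Next, $(Q(x^+)-Q(x))^2\le2s_i^2+18\delta_i^2\le4\delta_i+18\delta_i^2$, and $f(x)^2-f(x^+)^2\ge\delta_i^2$. Put $U=Q^2+4f+18f^2$. By (4) and $Q\ge P$,
$$\mathbb EU(x^+)\le U(x)-2\gamma f(x)/d.$$
Sum over the iterations and use monotonicity of $F_k$ to obtain (5). ∎

## B Missing Proofs for Random Coordinate Descent

### B.1 Proof of Theorem 3.1

Put $\xi=(a-\alpha)/7<0.06$ and $b=\xi^{-2}$. We choose a large constant $W=W(\gamma,a)\ge b$, and then a small constant $c\le1/W$. The condition $1/c\le G\le e^{cr}$ makes $r$ as large as we need. It also makes $K=\ln(1+5G)$ as small a fraction of $r$ as we need.

**Step 1: the function.** For $j\ge1$ define
$$u_j=\frac r8(1+\xi)^{j-1},\quad t_j=\frac{u_j}\gamma,\quad H_j=(1-2\xi^2)u_j,\quad M_j=\frac\Delta2(1+\xi)^{-a(j-1)},\quad w_j=\frac{M_j}{H_j}.$$
The weights $w_j$ decrease geometrically from $w_1\in[4G,5G]$. Let $J$ be the last index with $w_J\ge W$.

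For $1\le j\le J$, take a block $B_j$ of $\lceil w_j^{1-\xi/2}\rceil$ coordinates. Add a block $B_0$ with one coordinate and weight $w_0=G$. Set
$$m(y)=\max\Big\{0,\ \max_{0\le j\le J}\max_{i\in B_j}w_jy_i\Big\},\qquad h(y)=m(y)-b\sum_iy_i.$$
The starting point equals $r$ on $B_0$ and $0$ elsewhere, so $h(x^0)\le\Delta$.

Summing a geometric series gives $\sum_j|B_j|/w_j=\mathcal O_\xi(W^{-\xi/2})$, which is at most $1/(2b)$ for large $W$. Since $y_i\le m(y)/w_j$ on $B_j$, we get $h\ge m/2$. If $h(y)=0$, then $m(y)=0$, so $y\le0$ and $\sum_iy_i=0$. Thus $h$ is admissible. The number of coordinates is at most $5G/(2b)\le G-1$.

**Step 2: single updates.** Run RCD on $f_h$ and write $\mu=m(y(x))$. For $i\in B_j$, every $g\in\partial h(y)$ has $-b\le g_i\le w_j$. Also $g_i=-b$ unless $w_jy_i=m(y)$. Together with (3), this gives three facts.

- **(a)** We have $\mu/w_j\ge x_i-\ln(1+w_j)$.
- **(b)** If $x_i<\mu/w_j-K$, an update raises $x_i$ by at least $\gamma(1-\xi^2)$. Indeed, $y_i\le x_i+K<\mu/w_j$, so $g_i=-b$.
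- **(c)** An update never takes $x_i$ below $\min\{x_i,\mu/w_j\}$. Indeed, if $g_i>0$, then $y_i=\mu/w_j$ and $s_i\le\ln(1+g_i)=x_i-y_i$.

**Step 3: rarely sampled coordinates.** Fix $1\le j\le J$ and put
$$n=\Big\lfloor\frac{(1-\xi)\ln w_j}{\varphi(\gamma)}\Big\rfloor,\qquad\tau=ne^\gamma.$$
For large $W$ we have $\ln(1+w_j)\le(1+2\xi)n\varphi(\gamma)$. Since $\gamma n+n\varphi(\gamma)=\theta\tau$,
$$\gamma n+\ln(1+w_j)\le(1+2\xi)\theta\tau.\tag{6}$$
Also $\tau=\mathcal O_\gamma(K)$, so $K+\tau\le\xi^2u_1$ for small $c$.

In a time window of length $\tau$, a given clock rings exactly $n$ times with probability
$$\pi=\frac{e^{-\tau}\tau^n}{n!}\ge\frac{e^{-n\varphi(\gamma)}}{e\sqrt n}\ge\frac{w_j^{-(1-\xi)}}{e\sqrt n},$$
where we used $n!\le e\sqrt n(n/e)^n$. Hence $(|B_j|-1)\pi\ge\ln w_j$ for large $W$.

Let $Y$ be the least number of rings in the window among the clocks of $B_j$. Then $(Y-n)_+$ is at most the count of the first clock, and it vanishes unless all other clocks ring more than $n$ times. Therefore
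$$\mathbb E(Y-n)_+\le\tau(1-\pi)^{|B_j|-1}\le\tau/w_j.$$

Cover $[t_j,t_{j+1}]$ by $\nu=\lceil\xi t_j/\tau\rceil$ consecutive windows starting at $t_j$. By Markov's inequality, $\gamma\sum(Y-n)_+\le\xi\theta\tau\nu$ except with probability $2/(\xi w_j)$. In that case (6) gives
$$\sum_{\text{windows}}\big(\gamma Y+\ln(1+w_j)\big)\le(1+3\xi)\theta(\xi t_j+\tau)\le(\alpha\xi+3\xi^2)u_j+\tau.\tag{7}$$

We work on the following events.

- **(E1)** Inequality (7) holds for all $1\le j\le J$.
- **(E2)** For all $1\le j\le J$, each clock of $B_j$ rings at least $(1-\xi^2)t_j$ times by time $t_j$.
- **(E3)** The clock of $B_0$ rings at most $2t_1$ times by time $t_1$.

Event (E1) fails with probability $\mathcal O_\xi(1/W)$. Event (E2) fails with probability at most $Ge^{-\xi^4r/16}$, by the Poisson lower tail bound. Event (E3) fails with probability $\mathcal O(1/r)$, by Chebyshev's inequality.

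**Step 4: the main induction.** We claim that
$$\mu\ge M_j\quad\text{throughout }[0,t_j],\qquad1\le j\le J.\tag{8}$$
Every step has length at most $\gamma$. So (E3) and (a) give $\mu\ge G(3r/4-K)\ge M_1$ on $[0,t_1]$.

Suppose (8) holds for some $j<J$. Then $\mu/w_j\ge H_j$ on $[0,t_j]$. By (b) and (E2), each coordinate of $B_j$ reaches $H_j-K$ by time $t_j$. By (c), it is still at least $H_j-K$ at that time.

Now consider a window at whose start all coordinates of $B_j$ are at least $z$. One of them is updated only $Y$ times. By (a),
$$\mu/w_j\ge z':=z-\gamma Y-\ln(1+w_j)$$
throughout the window. By (c), all coordinates of $B_j$ then remain at least $z'$. Chaining the windows and using (7), we find that on $[t_j,t_{j+1}]$
$$\frac\mu{w_j}\ge H_j-K-\tau-(\alpha\xi+3\xi^2)u_j\ge(1-\alpha\xi-6\xi^2)u_j=(1-a\xi+\xi^2)u_j\ge(1+\xi)^{-a}u_j.$$
Since $w_ju_j\ge M_j$, this gives $\mu\ge M_{j+1}$ and proves (8).

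**Step 5: one more coordinate.** Apply Lemma A.2 with $p=1$ and $q=\min\{1,16\varepsilon/u_J\}$. The final function is $f=f_{\tilde h}$, and the new coordinate $v$ starts at $0$. By Lemma A.1, $f$ has all the required properties, and $d\le G$.

Put $t'=u_J/(16\gamma q)$. Except with probability $\mathcal O(1/r)$, the new clock rings between $t_J/2$ and $2t_J$ times by time $t_J$, and at most $2t'$ times in the next $t'$ time units.

On $[0,t_J]$, the run of Step 4 has $\ell_h\ge M_J/2\ge WH_J/2\ge2(u_J+1)$. Apply Lemma A.2(1) inductively over the rings. The old coordinates follow that run unchanged, and each new ring raises $v$ by $\gamma/2$, so $v\le u_J$. We obtain
$$f\ge M_j/4\ \text{ on }[0,t_j]\ \text{ for all }j\le J,\qquad v(t_J)\ge u_J/4.\tag{9}$$
By Lemma A.2(2), each later ring lowers $v$ by at most $\gamma q$. Hence $v\ge u_J/8$ on $[t_J,t_J+t']$, and on this interval
$$f\ge q(u_J/8-1)>qu_J/16.\tag{10}$$

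**Step 6: conclusion.** Let $j\le J$ be the last index with $M_j>4\varepsilon$. It exists because $\varepsilon\le\Delta/10$.

If $j<J$, then $M_{j+1}\le4\varepsilon$. By (9), $f>\varepsilon$ up to time
$$t^*=t_j\ge\frac r9\Big(\frac\Delta{8\varepsilon}\Big)^{1/a}.$$

If $j=J$, put $t^*=t_J$ when $q=1$, and $t^*=t_J+t'$ otherwise. By (9) and (10), $f>\varepsilon$ up to time $t^*$, and in both cases $t^*\ge u_J^2/(256\varepsilon)$. From $w_{J+1}<W$ we get $u_J\ge\frac r9(4G/W)^{1/(1+a)}$. So $t^*$ is at least a constant multiple of
$$r^2G^{2/(1+a)}/\varepsilon=rG^{\frac{1-a}{1+a}}\Delta/\varepsilon.$$

Thus $t^*=\Omega_{\gamma,a}(T_a)$ in every case. The time $t^*\ge t_1$ is deterministic, so at least $dt^*/2$ rings occur before it, except with probability $\mathcal O(1/r)$. For large $W$ and small $c$, the failure probabilities sum to at most $1/4$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: an envelope for the coordinates.** In this proof, put
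$$u_0=160r,\qquad u_k=u_0+\gamma k/d,\qquad\rho_k=u_k+u_0^{1/3}u_k^{2/3}.$$
Let $n_i(k)$ count the draws of $i$ in the first $k$ iterations. Let $\mathcal A_k$ be the event that $\gamma n_i(l)\le\rho_l-u_0$ for all $i$ and all $l\le k$. On $\mathcal A_k$ we have $|x_i^k|\le\rho_k-1$.

For $\zeta\in(0,1]$, the process $\exp(\zeta n_i(k)-(\zeta+\zeta^2)k/d)$ is a supermartingale. Suppose the bound on $n_i(k)$ fails at a time with $8^ju_0\le u_k<8^{j+1}u_0$. For $\zeta=2^{-j}/16$, the exponent then exceeds
$$\gamma^{-1}\big(\zeta4^j-\zeta^28^{j+1}\big)u_0\ge5\cdot2^jr.$$
The maximal inequality and $r\ge1+\ln d$ give, for every $k$,
$$\mathbb P(\mathcal A_k^c)\le d\sum_{j\ge0}e^{-5\cdot2^jr}\le0.02.$$

**Step 2: a coordinate inequality.** If $\rho\ge2$ and $|x_i|\le\rho-1$, then
$$x_i(\theta g_i-s_i)+\frac{s_i^2}2\le\rho\delta_i+(\gamma-\theta)\frac{x_i^2}{2\rho}.\tag{11}$$
To see this, assume $g_i\ge0$ by symmetry. If $x_i\ge0$, Lemma A.3 bounds the left side by $(\rho-1)\delta_i+\delta_i$. If $x_i<0$, use $g_i\ge s_i/\gamma$ and $\gamma-\theta\le\gamma^2/2$:
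$$x_i(\theta g_i-s_i)\le(\gamma-\theta)\frac{|x_i|s_i}\gamma\le(\gamma-\theta)\frac{x_i^2}{2\rho}+\frac{\rho s_i^2}4.$$
Since $s_i^2\le2\delta_i$ and $\rho\ge2$, inequality (11) follows.

**Step 3: the first phase.** Put $Z_k=F_k+\|x^k\|^2/(2\rho_k)$, and let $\mathbb E_k$ denote expectation over $i_k$. On $\mathcal A_k$, average (11) over $i$ and use convexity:
$$\mathbb E_k\Big[\tfrac12\|x^{k+1}\|^2+\rho_kF_{k+1}\Big]\le\Big(\rho_k-\frac\theta d\Big)Z_k+\frac\gamma d\cdot\frac{\|x^k\|^2}{2\rho_k}.$$
Add $(\rho_{k+1}-\rho_k)F_{k+1}\le(\rho_{k+1}-\rho_k)F_k$ and use $\rho_{k+1}-\rho_k\ge\gamma/d$. This gives
$$\mathbb E_kZ_{k+1}\le\Big(1-\frac\theta{d\rho_{k+1}}\Big)Z_k\qquad\text{on }\mathcal A_k.$$
Since $1/\rho_k\ge1/u_k-u_0^{1/3}u_k^{-4/3}$, comparison with integrals gives
$$\frac\gamma d\sum_{k=1}^N\frac1{\rho_k}\ge\ln\frac{u_N}{u_0}-4.$$
Also $Z_0\le2\Delta$, because $G\ge1$. The events $\mathcal A_k$ decrease, so
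$$\mathbb E[Z_N\mathbf 1_{\mathcal A_N}]\le C\Delta\,(r/u_N)^\alpha.\tag{12}$$
By Markov's inequality and $\alpha\ge1/2$, we have $N_\varepsilon\le Cdr(\Delta/\varepsilon)^{1/\alpha}/\gamma$ with probability at least $3/4$.

**Step 4: the second phase.** Put $D=rG^{1/(1+\alpha)}$. The second term in $T_\alpha$ is the smaller one exactly when $\varepsilon<D$, so assume this.

Take $N_1=\lceil dD/\gamma\rceil$. Then $D\le u_{N_1}\le\rho_{N_1}\le CD$, and $\Delta(r/D)^\alpha=D$. By (12) and Markov's inequality, with probability at least $0.88$ both $F_{N_1}$ and $\|x^{N_1}\|$ are at most $CD$.

On this event, apply (5) from $x^{N_1}$. A further $CdD^2/(\gamma\varepsilon)$ iterations give accuracy $\varepsilon$ with conditional probability at least $0.9$. This number dominates $N_1$, and $D^2/\varepsilon=T_\alpha$. ∎

## C Missing Proofs for Other Step Rules

### C.1 Proof of Theorem 4.1

Put $K=\ln(1+G)$ and $t_j=10^6(3/2)^{j-1}$. Let $J$ be the first index with $t_J\ge2t$. Then $J\le1+3\ln t\le d$ and $t_J/t_1\le t$.

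We work on the event that the following counts are within $1\%$ of their means: that of clock $1$ at time $t_1$, and, for each $j<J$, those of clock $j+1$ at times $t_j$ and $t_{j+1}$. By Chebyshev's inequality, this fails with probability at most $2\sum_j10^4/t_j\le0.06$.

Let $n_1=1.01\cdot10^6$, $c=2^{-n_1-3}$ and $M_j=c\Delta5^{-(j-1)}$. We prove the following by induction.

*Claim.* For each $j\le J$, there are an admissible $h$ on a subset of the first $j$ coordinates and a point $x^0$ with $\|x^0\|\le r$ and $h(x^0)\le\Delta$, such that the run on $f_h$ has $\ell_h\ge M_j$ throughout $[0,t_j]$. Neither $h$ nor $x^0$ depends on the clocks.

**Base.** Take $h(y)=G|y|$. For $|x|\ge K$, we have $f_h'(x)=G\operatorname{sign}x$ and $\ell_h(x)=G(|x|-K)$.

There are fewer than $2^{n_1+1}$ signed sums $\pm\psi_1(G)\pm\dots\pm\psi_n(G)$ with $0\le n\le n_1$. So some $x^0\in[0,r]$ is at distance at least $2cr$ from all of them. Since $K\le cr$, induction shows that each of the first $n_1$ iterates is $x^0$ minus such a sum. Hence $\ell_h\ge Gcr=M_1$.

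**Step.** Let $S(w,n)=\sum_{l\le n}\psi_l(w)$, interpolated linearly in $n$. This function is concave and nondecreasing in $n$, and it vanishes at $n=0$. Put $\bar w=M_j/r\le G$. Clock $j+1$ rings at most $1.515\,t_j$ times by time $t_{j+1}$.

*Case 1: $S(\bar w,t_j)<r/2.1$.* Discard the previous function. Take $h(y)=\bar w|y|$ on coordinate $j+1$ and start at $r$. By time $t_{j+1}$, the iterate has moved at most $1.515\,S(\bar w,t_j)<0.73r$. Hence
$$\ell_h\ge\bar w(0.27r-K)\ge M_j/5.$$

*Case 2: $S(\bar w,t_j)\ge r/2.1$.* By continuity, there is $w\in(0,\bar w]$ such that $S:=S(w,t_j)$ satisfies $wS=M_j/2.1$. Then $S\ge r/2.1$, so $K\le0.01S$. Apply Lemma A.2 with $p=q=w$, using coordinate $j+1$ as $v$ and starting it at $0$.

If $v\le1.01S$, then $2w(v+K)\le2.04\,wS\le M_j$. So Lemma A.2(1) applies inductively throughout $[0,t_j]$. The old coordinates follow their previous run, $v=S(w,n)\le1.01S$ after $n$ rings, and $\ell_{\tilde h}\ge M_j/2$.

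Let $n\ge0.99\,t_j$ be the number of rings at time $t_j$. By Lemma A.2(2), until time $t_{j+1}$ we have
$$v\ge S(w,n)-\big(S(w,1.515\,t_j)-S(w,n)\big)\ge(1.98-1.515)S.$$
Therefore $\ell_{\tilde h}\ge w(v-K)\ge0.455\,wS\ge M_j/5$. This proves the claim.

**Conclusion.** Take the function for $j=J$. For each unused coordinate, add $|y_i|$ to $h$ and start at $0$. These coordinates never move. Since $(3/2)^4>5$, throughout $[0,t_J]$ we have
$$f_h\ge M_J\ge c\Delta(t_J/t_1)^{-4}\ge c\Delta t^{-4}.$$
By Chebyshev's inequality, at least $dt_J/2\ge dt$ rings occur by time $t_J$, except with probability $4\cdot10^{-6}$. Lemma A.1 gives the smoothness properties. ∎

### C.2 Proof of Theorem 4.3

Iteration $k$ is a step of Algorithm 1 with $\gamma=1$, applied to $f/\Lambda_k$. This function satisfies Assumption 1.2 because $\Lambda_k\ge1$. In particular, $F_k$ is nonincreasing.

Put $Q_k=P(x^k)+3F_k/\Lambda_k$, so that $Q_0\le5r$. Let $\sigma$ be the first $k$ with $P(x^k)>40r$. We have $\Lambda_k/\Lambda_{k+1}\le1+1/(240dr)$. For $k<\sigma$, inequality (4) therefore gives
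$$\mathbb E_kQ_{k+1}\le Q_k-\frac{F_k}{40dr\Lambda_k}+\frac{3F_k}{240dr\Lambda_k}=Q_k-\frac{F_k}{80dr\Lambda_k}.$$
Thus $Q_{k\wedge\sigma}$ is a nonnegative supermartingale, and $\mathbb P(\sigma<\infty)\le1/8$. Summing the inequality and using monotonicity of $F_k$ gives
$$\mathbb E[F_N\mathbf 1_{\sigma=\infty}]\le\frac{400dr^2}{\sum_{k<N}\Lambda_k^{-1}}\le\frac{800dr^2}N+\frac{800dr}N\,\Delta\Big(1+\frac1{240dr}\Big)^{-\lfloor N/2\rfloor}.$$
The right side is at most $\varepsilon/8$ once $N\ge Cd\,(r^2/\varepsilon+r\ln(2\Delta/\varepsilon))$. Markov's inequality completes the proof. ∎
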